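# Determinant preserving designs of linear size via uncorrelated spectral sparsification

Claude

*Autonomous unpublished manuscript*

## Abstract

A random matrix is determinant preserving if each of its minors commutes with expectation. Dereziński, Liang and Mahoney showed that a sample covariance has this property when the sample size is Poisson, and used it to obtain exact formulas for linear regression. A Poisson sample, however, can be arbitrarily large, and its covariance can be singular. We ask whether this unpredictability is the price of exactness, and show that it is not. Every $d$-variate distribution has a determinant preserving weighted design which, with probability one, has $O(d/\epsilon^2)$ points and a covariance within a factor $1\pm\epsilon$ of the population covariance. This size is optimal for every distribution, even in expectation. The result follows from a strengthening of the Batson–Spielman–Srivastava theorem: there is a distribution over linear-size spectral sparsifiers whose weights are exactly $d$-wise uncorrelated. The key step is a substitute for hypercontractivity that applies to a random walk with adaptively chosen step sizes.

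## 1 Introduction

Determinants, inverses and regression estimates are nonlinear in the data, so computing them from a random sample usually introduces bias. Dereziński, Liang and Mahoney (2019) identified a mechanism that removes it. They call a random square matrix $\mathbf A$ *determinant preserving* (d.p.) if

$$\mathbb E[\det(\mathbf A_{\mathcal I,\mathcal J})]=\det(\mathbb E[\mathbf A_{\mathcal I,\mathcal J}])\qquad\text{whenever }|\mathcal I|=|\mathcal J|,$$

and they show that a sum of a Poisson number of i.i.d. rank-one matrices is d.p. Rescaling the law of such a sample by a determinant gives their *surrogate design*, under which the Moore-Penrose estimator has an exactly computable mean and mean squared error.

Spectral sparsification offers a different kind of guarantee. Batson, Spielman and Srivastava (2012) select $O(d/\epsilon^2)$ weighted points whose covariance is certain to be within $1\pm\epsilon$ of the target, but they give no expectation formulas. Certainty is especially useful for surrogate designs. Rescaling by a determinant can magnify the probability of an event by a factor exponential in $d$, whereas it cannot affect a property that holds with probability one. This suggests the following question.

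*Can a determinant preserving design have bounded size and be well conditioned with probability one? If so, how small can it be?*

The natural constructions fail for a common reason. Poisson sampling and sequential unbiased thinning preserve minors of all orders at once, and a design that preserves minors of order $k$ must sometimes contain $k$ points. Discarding the large samples destroys the identities. We therefore need a design that is exact up to order $d$ without being exact at every order. We show that such designs exist, and that exactness costs only a constant factor over the size of a spectral sparsifier.

### 1.1 Main results: bounded designs and exact unbiasedness

Let $\mu$ be a distribution on $\mathbb R^d$ whose second moment matrix $\boldsymbol\Sigma_\mu=\mathbb E_\mu[\mathbf x\mathbf x^\top]$ is finite and positive definite. A *design* is a random finite list $(s_i,\mathbf x_i)_{i=1}^K$ of nonnegative weights and points. Its covariance is $\widehat{\boldsymbol\Sigma}=\sum_i s_i\mathbf x_i\mathbf x_i^\top$.

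**Definition 1.** A design is *d.p. of order $k$* for $\mu$ if, for all $1\le j\le k$ and all measurable $f\ge0$,

$$\mathbb E\sum_{i_1,\dots,i_j\text{ distinct}}s_{i_1}\cdots s_{i_j}\,f(\mathbf x_{i_1},\dots,\mathbf x_{i_j})=\int f\,d\mu^j.\tag{1}$$

Lemma 1 shows that (1) is equivalent to the property that Dereziński et al. (2019, Lemma 5) prove for Poisson samples: every $k\times k$ weighted sum of rank-one matrices attached to the points is d.p., with the population mean. Our main result needs no further assumption on $\mu$.

**Theorem 1 (Bounded d.p. designs).** *There is an absolute constant $C$ such that for every $\mu$, $k\ge1$ and $\epsilon\in(0,1)$, there is a design that is d.p. of order $k$ and satisfies, with probability one,*

$$K\le C\,\frac{d+k}{\epsilon^2},\qquad (1-\epsilon)\boldsymbol\Sigma_\mu\preceq\widehat{\boldsymbol\Sigma}\preceq(1+\epsilon)\boldsymbol\Sigma_\mu,\qquad \max_i\, s_i\,\mathbf x_i^\top\boldsymbol\Sigma_\mu^{-1}\mathbf x_i\le\epsilon^2.\tag{2}$$

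The proof is in Appendix C. Taking $k=d$ answers the question with $O(d/\epsilon^2)$ points.

Theorem 1 yields a surrogate design that inherits all of (2). Suppose that each point receives a response $y_i$, drawn independently from an arbitrary conditional law given $\mathbf x_i$, with $\mathbb E_{\mu,y}[y^2]<\infty$. For $\lambda\ge0$, let $\mathbf w^*$ and $\widehat{\mathbf w}$ be the minimizers of

$$L(\mathbf w)=\mathbb E_{\mu,y}[(\mathbf x^\top\mathbf w-y)^2]+\lambda\|\mathbf w\|^2\quad\text{and}\quad \widehat L(\mathbf w)=\sum_i s_i(\mathbf x_i^\top\mathbf w-y_i)^2+\lambda\|\mathbf w\|^2 .$$

**Theorem 2 (Bounded surrogate design).** *Take the design of Theorem 1 with $k=d+1$ and $\epsilon\le1/4$. Rescale its law by $\det(\widehat{\boldsymbol\Sigma}+\lambda\mathbf I)/\det(\boldsymbol\Sigma_\mu+\lambda\mathbf I)$. The result is a probability law under which (2) holds with probability one, and its expectation $\bar{\mathbb E}$ satisfies*

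$$\bar{\mathbb E}[\widehat{\mathbf w}]=\mathbf w^*,\qquad \bar{\mathbb E}[\widehat L(\widehat{\mathbf w})]=L(\mathbf w^*),\qquad \bar{\mathbb E}[L(\widehat{\mathbf w})]\le(1+2\epsilon^2)L(\mathbf w^*).$$

The same underlying design serves every $\lambda$ and every response model (proof in Appendix D). Our third result shows that no distribution admits a substantially smaller design (proof in Appendix E).

**Theorem 3 (Optimality).** *Suppose that a design is d.p. of order $k\ge2$ for $\mu$ and satisfies the spectral bound in (2) with probability one. Then $\mathbb E[K]\ge d/\epsilon^2$. If also $K\le n$ with probability one, then $n\ge(k-1)/(2\epsilon)$.*

Thus the optimal size for orders $2\le k\le d+1$ is $\Theta(d/\epsilon^2)$, for every $\mu$. Theorem 1 is an existence result. We do not give an efficient sampler, and the constant $C$ produced by our proof is large.

## 2 Related work

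The closest results come from three areas.

**Determinantal designs.** The design of Dereziński et al. (2019) has a random size, and no spectral guarantee holds for it with probability one. Volume-rescaled sampling has a fixed size and makes least squares unbiased. Combined with leverage scores, it attains expected loss $(1+\varepsilon)L(\mathbf w^*)$ with $O(d\log d+d/\varepsilon)$ points (Dereziński, Warmuth and Hsu, 2022), but its samples can be arbitrarily ill conditioned. Rhee (2026) obtains exact ridge unbiasedness at a fixed size by calibrating a matrix-valued penalty. Balanced sampling (Deville and Tillé, 2004) can match the covariance exactly while keeping each weight unbiased. In general it needs of order $d^2$ points, and it controls only the case $j=1$ of (1).

**Spectral sparsification.** Lee and Sun (2015) randomized the barrier method of Batson et al. (2012). Chen and Price (2019) used this to get a biased regression estimator from $O(d/\varepsilon)$ points.

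The work closest to ours is the Online-BSS sampler of Cohen, Musco and Pachocki (2016). It never violates its spectral guarantee, and on whitened rows it keeps $O(d/\epsilon^2)$ rows *in expectation*. It thins the rows sequentially and without bias, so its weights are uncorrelated to all orders, and it keeps every row with positive probability. Our Lemma 3 adapts their barrier matrices and their use of a determinant as a potential. Our contribution is to bound the size in every outcome while keeping the moments exact. We also use the scheme of repeatedly deleting a constant fraction of the vectors, as in Reis and Rothvoss (2020).

Durfee, Peebles, Peng and Rao (2017) use the term "determinant-preserving" in a different sense. They approximate the spanning tree count of an $n$-vertex graph with high probability, using roughly $n^{1.5}$ edges.

**Limited independence.** Doron, Murtagh, Vadhan and Zuckerman (2020) study when $k$-wise independent sampling gives a sparsifier with high probability. We instead seek a $k$-wise uncorrelated law that is supported entirely on sparsifiers. Such questions are dual to statements about low-degree polynomials (Bazzi, 2009). For independent signs, they are usually settled by hypercontractivity (Austrin and Håstad, 2011; O'Donnell and Zhao, 2018). That argument does not apply directly when the step sizes depend on the past, and Lemma 4 replaces it. The proof of that lemma represents conditioning as a drift whose energy is bounded by the relative entropy, an idea due to Föllmer (see Lehec, 2013).

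## 3 Determinant preserving designs

In this section we connect Definition 1 with d.p. matrices and outline the proof of Theorem 1.

**Preliminaries.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $M^{\underline j}=M(M-1)\cdots(M-j+1)$. For a vector $\mathbf u$ and an index set $T$, let $u_T=\prod_{i\in T}u_i$. A design may list the same point several times, in which case each copy gets its own independent response or mark. The two lemmas below are proved in Appendix A.

**Lemma 1.** *A design is d.p. of order $k$ if and only if the following holds. Whenever each point is independently marked with a pair $(\mathbf a_i,\mathbf b_i)\in\mathbb R^k\times\mathbb R^k$, drawn from a conditional law given $\mathbf x_i$ with $\mathbb E_\mu[\|\mathbf a\|\|\mathbf b\|]<\infty$, the matrix $\sum_i s_i\mathbf a_i\mathbf b_i^\top$ is d.p. with mean $\mathbb E_\mu[\mathbf a\mathbf b^\top]$.*

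**Example 1.** A sample of $K\sim\mathrm{Poisson}(\gamma)$ i.i.d. points with weights $1/\gamma$ is d.p. of every order, because $\mathbb E[K^{\underline j}]=\gamma^j$.

**Example 2.** A sample of $M$ i.i.d. points with weights $1/M$ is not d.p. of order $2$. The left side of (1) is too small by the factor $M^{\underline j}/M^j$.

The defect in Example 2 can be repaired by multiplying all weights by one bounded random scalar.

**Lemma 2.** *Fix $k\ge1$ and $\omega>0$. For all sufficiently large $M$, there is a random variable $\xi\in[1-\omega,1+\omega]$ with $\mathbb E[\xi^j]=M^j/M^{\underline j}$ for $j=1,\dots,k$.*

**Proof sketch of Theorem 1.** We split $\mathbb R^d$ into finitely many narrow cones and apply Lemma 2 inside each one. This gives a d.p. design that is always well conditioned and has a finite, but huge, size. It remains to thin this design to $O((d+k)/\epsilon^2)$ points without changing the expected product of any $k$ or fewer weights. That is the subject of the next section.

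## 4 Uncorrelated spectral sparsifiers

The following theorem is our main tool. It makes no reference to regression.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $\mathbf v_1,\dots,\mathbf v_N\in\mathbb R^d$ satisfy $\sum_i\mathbf v_i\mathbf v_i^\top\preceq\mathbf I$, and let $k\ge1$ and $\epsilon\in(0,1)$. There is a finitely supported random vector $\mathbf t\in[0,\infty)^N$ such that*

$$\mathbb E[t_T]=1\qquad\text{for all }|T|\le k,$$

*and every outcome of $\mathbf t$ has at most $C(d+k)/\epsilon^2$ nonzero entries and satisfies*

$$\Big\|\sum_i(t_i-1)\mathbf v_i\mathbf v_i^\top\Big\|\le\epsilon,\qquad t_i\|\mathbf v_i\|^2\le\max\{\|\mathbf v_i\|^2,\epsilon^2\}\ \text{ for all }i.$$

In particular, for any multi-affine polynomial $F$ of degree at most $d$, some sparsifier with $O(d/\epsilon^2)$ nonzero weights has $F(\mathbf t)\ge F(\mathbf 1)$. Applying the theorem to the whitened edge vectors of a graph gives the next statement.

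**Corollary 1.** *Every weighted graph $G$ on $n$ vertices has a random reweighted subgraph $H$ which always has $O(n/\epsilon^2)$ edges and always satisfies $(1-\epsilon)\mathbf L_G\preceq\mathbf L_H\preceq(1+\epsilon)\mathbf L_G$, such that every set of at most $n$ edges has the same expected product of weights in $H$ as in $G$.*

The Laplacian characteristic polynomial of $H$ is then exactly unbiased for that of $G$. So are its weighted counts of spanning trees, perfect matchings and Hamiltonian cycles.

**Example 3.** Suppose that $t_1,t_2,\dots$ are chosen in order, each with conditional mean $1$ given the past. Then $\mathbb E[t_1\cdots t_N]=1$, so some outcome keeps all $N$ vectors. No such procedure can prove Theorem 4 by itself.

We prove Theorem 4 in rounds, each of which deletes a constant fraction of the vectors. For one round, fix $\delta\in(0,1]$ and vectors $\mathbf v_1,\dots,\mathbf v_m$ with

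$$\sum_i\mathbf v_i\mathbf v_i^\top\preceq\mathbf I,\qquad\|\mathbf v_i\|\le\delta.\tag{3}$$

For $\mathbf u\in\mathbb R^m$, define

$$\Delta(\mathbf u)=\sum_i u_i\mathbf v_i\mathbf v_i^\top,\qquad \|\mathbf u\|_\delta=\max\{\|\mathbf u\|_\infty,\ \|\Delta(\mathbf u)\|/\delta\}.$$

Let $\mathbf u_{\le i}$ denote $\mathbf u$ with the coordinates after $i$ set to zero.

**Definition 2.** The *barrier walk* $\mathbf z$ with caps $c_1,\dots,c_m\in(0,2]$ is driven by independent uniform signs $\eta_i$. Start from $\mathbf B_0^\pm=\delta\mathbf I$. For $i=1,\dots,m$, let $g_i^\pm=\mathbf v_i^\top(\mathbf B_{i-1}^\pm)^{-1}\mathbf v_i$ and set

$$a_i=\min\Big\{c_i,\sqrt{\tfrac{\delta}{2g_i^+}},\sqrt{\tfrac{\delta}{2g_i^-}}\Big\},\qquad z_i=a_i\eta_i,\qquad \mathbf B_i^\pm=\mathbf B_{i-1}^\pm+(\delta\mp z_i)\mathbf v_i\mathbf v_i^\top .$$

A step $z_i=-c_i$ will correspond to deleting vector $i$. The walk shortens its steps when it is near a barrier, but this happens rarely.

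**Lemma 3.** *The barrier walk is well defined, and:*

1. *$\|\mathbf z_{\le i}\|_\delta\le2$ for every $i$ and every sequence of signs;*
2. *$\mathbb E[a_i^{-2}]\le c_i^{-2}+4$ for every $i$;*
3. *with probability at least $1-3\cdot4^d e^{-m\delta^2/136}$, at least $m/8$ indices have $z_i=-c_i$.*

To remove the failure event in part 3, we must show that no polynomial of degree $k$ draws much of its mass from that event. We measure a polynomial by how much it can fluctuate under any law that stays in a given ball.

**Definition 3.** A finitely supported random $\mathbf u\in\mathbb R^m$ is *centered* if $\mathbb E[u_T]=0$ for all nonempty $T$. For a polynomial $F$ and $r>0$, let

$$\mathcal M_r(F)=\sup\big\{\mathbb E|F(\mathbf u)|:\ \mathbf u\text{ is centered and }\|\mathbf u\|_\delta\le r\text{ always}\big\}.$$

Finitely supported martingale difference sequences, including the barrier walk, are centered. The next lemma is the key step.

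**Lemma 4.** *There is an absolute constant $C_1$ such that, for every polynomial $F$ of degree at most $k$ and every choice of caps,*

$$\big(\mathbb E[F(\mathbf z)^2]\big)^{1/2}\le C_1^k\,\mathcal M_3(F).$$

The idea is as follows. Conditioning on a large value of $|F(\mathbf z)|$ gives the walk a drift. We shrink the conditioned walk and cancel its drift with a second, independent barrier walk. The drift does not depend on the second walk, so part 2 of Lemma 3 makes the cancellation cheap. This produces a centered law under which $|F|$ is still large with probability $e^{-O(k)}$.

A separation argument then gives one round of sparsification with no failure event.

**Lemma 5.** *There is an absolute constant $\kappa\ge1$ such that, if (3) holds and $m\delta^2\ge\kappa(d+k)$, then there is a finitely supported random $\mathbf u\in[-1,2]^m$ with $\mathbb E[u_T]=0$ for $1\le|T|\le k$, every outcome of which has $\|\Delta(\mathbf u)\|\le3\delta$ and at least $m/8$ coordinates equal to $-1$.*

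Lemmas 3–5 and Theorem 4 are proved in Appendix B.

## 5 The under-determined regime

The designs of Theorem 1 have at least $d$ points. The under-determined surrogate design of Dereziński et al. (2019) has expected size equal to the effective dimension $\mathrm{tr}(\boldsymbol\Sigma_\mu(\boldsymbol\Sigma_\mu+\lambda\mathbf I)^{-1})$, which can be much smaller, but it still takes $d$ points with positive probability. One might hope to cap the size near the effective dimension by asking only for unbiasedness. In general this is impossible (proof in Appendix E).

**Proposition 1.** *For every $d\ge2$, there are a distribution $\mu$ and a response function with the following property. For every $\lambda>0$, no design with fewer than $d$ points from the support of $\mu$ makes the minimum norm estimator, or any weighted ridge estimator with a scalar penalty, unbiased for $\mathbf w^*$.*

The effective dimension tends to zero as $\lambda$ grows, so the obstruction comes from the ambient dimension. The restriction to scalar penalties is needed, in view of Rhee (2026).

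## 6 Conclusions

Determinant preservation is compatible with a hard bound on the sample size and with a spectral guarantee that never fails. The required size is $\Theta(d/\epsilon^2)$ for every distribution, the same order as for spectral sparsification alone. Two questions remain open. The first is whether the law in Theorem 4 can be sampled in polynomial time when $k=d$. The second is the joint dependence on $k$ and $\epsilon$ when $k\gg d$, where Theorems 1 and 3 differ by a factor of up to $1/\epsilon$.

## A Proofs for Section 3

**Proof of Lemma 1.** Suppose that (1) holds. The marks are conditionally independent, so (1) extends to nonnegative or integrable functions of the marked points. By Cauchy-Binet, the $j\times j$ minor of $\sum_i s_i\mathbf a_i\mathbf b_i^\top$ indexed by $\mathcal I,\mathcal J$ equals

$$\frac1{j!}\sum_{i_1,\dots,i_j\text{ distinct}}s_{i_1}\cdots s_{i_j}\,\det[\mathbf a_{i_1,\mathcal I},\dots,\mathbf a_{i_j,\mathcal I}]\,\det[\mathbf b_{i_1,\mathcal J},\dots,\mathbf b_{i_j,\mathcal J}].$$

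Each product of determinants is integrable, by Hadamard's inequality. By (1), the expectation of the minor is $1/j!$ times the expected product of the two determinants for $j$ i.i.d. marked points. Expanding both determinants shows that this equals $\det(\mathbb E_\mu[\mathbf a_{\mathcal I}\mathbf b_{\mathcal J}^\top])$.

Conversely, fix bounded functions $f_1,\dots,f_j\ge0$. Mark each point $\mathbf x$ with $\mathbf a=\mathbf e_J$ and $\mathbf b=jf_J(\mathbf x)\mathbf e_J$, where $J$ is uniform on $\{1,\dots,j\}$. The resulting matrix is diagonal. Equating the expectation of its leading $j\times j$ minor with $\prod_l\int f_l\,d\mu$ gives (1) for $f=f_1\otimes\cdots\otimes f_j$. Such products determine a finite measure, so (1) holds in general. ∎

**Proof of Lemma 2.** Let $\Gamma\sim\mathrm{Gamma}(M+1,1)$ and $\xi_0=M/\Gamma$. Then $\mathbb E[\xi_0^j]=M^j/M^{\underline j}$ for $j\le M$. The variable $\zeta_M=\sqrt M(\xi_0-1)$ converges in law to $\mathcal N(0,1)$. For each fixed $p$,

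$$\|\zeta_M\|_{L^p}\le\sqrt M\,\|M-\Gamma\|_{L^{2p}}\|1/\Gamma\|_{L^{2p}}=O(1),$$

so its moments converge as well.

The $(k+1)$-point Gauss-Hermite rule has distinct nodes and positive weights, and it reproduces the Gaussian moments of orders $0,\dots,k$. Its Vandermonde matrix is invertible. Hence there are unique weights on the same nodes that reproduce the moments of $\zeta_M$ of these orders, and they are positive for large $M$. Let $\zeta$ have this law and put $\xi=1+\zeta/\sqrt M$. Then $\xi$ has the same first $k$ moments as $\xi_0$, and $|\xi-1|\le\omega$ for large $M$. ∎

## B Proofs for Section 4

**Proof of Lemma 3.** Fix one of the two barriers and omit its superscript. Suppose that $\mathbf B_{i-1}\succ0$, and put $q=\delta g_i$. The definition of $a_i$ gives $a_i^2g_i^2\le q/2$, so

$$r_i:=\frac{\det\mathbf B_i}{\det\mathbf B_{i-1}}=1+q\mp z_ig_i\ge1+q-\sqrt{q/2}>0 .$$

A rank-one update of a positive definite matrix is positive definite if its determinant is positive. Thus $\mathbf B_i\succ0$, and the walk is well defined. Since

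$$\mathbf B_i^\pm=\delta\Big(\mathbf I+\sum_{j\le i}\mathbf v_j\mathbf v_j^\top\Big)\mp\Delta(\mathbf z_{\le i}),$$

we get $\|\Delta(\mathbf z_{\le i})\|\le2\delta$ and $\mathbf B_i^\pm\preceq4\delta\mathbf I$. Together with $|z_j|\le2$, this proves part 1.

Averaging over $\eta_i$ gives

$$\mathbb E[r_i^{-1}\mid\eta_{<i}]=\frac{1+q}{(1+q)^2-a_i^2g_i^2}\le\frac1{1+q/2}.\tag{4}$$

For $\mathbf v_i\neq\mathbf 0$, the Sherman-Morrison formula reads

$$\mathbf B_i^{-1}=\mathbf B_{i-1}^{-1}-\frac{1-r_i^{-1}}{g_i}\,\mathbf B_{i-1}^{-1}\mathbf v_i\mathbf v_i^\top\mathbf B_{i-1}^{-1}.$$

By (4) and induction, $\mathbb E[\mathbf B_i^{-1}]\preceq\delta^{-1}\mathbf I$ for all $i$. Hence $\mathbb E[g_i^\pm]\le\|\mathbf v_i\|^2/\delta\le\delta$. Part 2 follows from $a_i^{-2}\le c_i^{-2}+2(g_i^++g_i^-)/\delta$.

By (4), the products $\prod_{j\le i}(1+\delta g_j/2)/r_j$ form a supermartingale. Also $\prod_jr_j=\det(\mathbf B_m)/\delta^d\le4^d$. Therefore, for each barrier,

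$$\mathbb E\prod_{j=1}^m(1+\delta g_j^\pm/2)\le4^d.$$

If $a_i<c_i$, then $\delta g_i^\pm/2>\delta^2/16$ for at least one barrier. We have $\log(1+\delta^2/16)\ge\delta^2/17$. By Markov's inequality, the probability that this happens at $m/8$ or more indices for a given barrier is at most $4^de^{-m\delta^2/136}$. By Hoeffding's inequality, the probability that fewer than $3m/8$ signs are negative is at most $e^{-m/32}$. Outside these three events, at least $3m/8-m/4=m/8$ indices have $z_i=-c_i$. ∎

The next two proofs use an elementary extrapolation formula. Let $0<\tau\le1$ and $\theta_j=j\tau/k$ for $j=0,\dots,k$. By Lagrange interpolation, every univariate polynomial $p$ of degree at most $k$ satisfies

$$p(1)=\sum_{j=0}^k\gamma_j\,p(\theta_j),\qquad\text{where}\quad\sum_j|\gamma_j|\le\sum_j\frac{(k/\tau)^k}{j!\,(k-j)!}\le\Big(\frac{2e}\tau\Big)^k.\tag{5}$$

Scalar multiples of centered vectors are centered. Applying (5) to $p(\theta)=F(\theta\mathbf u)$ with $\tau=r/R$ gives

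$$\mathcal M_R(F)\le(2eR/r)^k\,\mathcal M_r(F)\qquad\text{for }r\le R\text{ and }\deg F\le k.\tag{6}$$

**Proof of Lemma 4.** Let $h\ge1$, and suppose that the event $\mathcal E=\{|F(\mathbf z)|\ge A\}$ has probability at least $e^{-hk}$. We will show that

$$A\le(C_0\sqrt h)^k\,\mathcal M_3(F),\qquad C_0=52e^{16}.\tag{7}$$

*Step 1: the drift.* Let $Q$ be the law of the signs $\eta$ conditioned on $\mathcal E$, and let $\beta_i=\mathbb E_Q[\eta_i\mid\eta_{<i}]$. The relative entropy of $Q$ with respect to the uniform law is at most $hk$. The chain rule and Pinsker's inequality give $\mathbb E_Q\sum_i\beta_i^2\le2hk$. The drift $b_i=\mathbb E_Q[z_i\mid\eta_{<i}]=a_i\beta_i$ therefore satisfies

$$|b_i|\le2,\qquad\mathbb E_Q\sum_ib_i^2\le8hk.$$

*Step 2: a second walk.* Let $\mathbf z'$ be a barrier walk with all caps equal to $1$, with step sizes $a_i'$ and signs $\eta_i'$. Let $\widetilde{\mathbb P}$ be the law under which $\eta\sim Q$ and $\eta'$ is uniform and independent of $\eta$. Set $\tau=1/(13\sqrt h)$. For $\theta\in[0,\tau]$, define

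$$\rho_i(\theta)=\frac{\theta\,b_i}{(1-\theta)\,a_i'},\qquad\bar\rho_i(\theta)=\rho_i(\theta)\,\mathbf 1_{[|\rho_i(\theta)|\le1/2]},\qquad R_i=\frac{2\tau|b_i|}{a_i'}\ \ge\ |\rho_i(\theta)|.$$

The variables $b_i$ and $a_i'$ are independent. By Lemma 3(2),

$$\widetilde{\mathbb E}\sum_iR_i^2\le4\tau^2\cdot8hk\cdot5\le k.$$

Each sum $\sum_i\bar\rho_i(\theta)\eta_i'$ is a martingale, so its second moment is at most $k$. It vanishes for $\theta=0$. With the nodes $\theta_j$ of (5), let $G$ be the event that

$$\sum_iR_i^2\le4k\qquad\text{and}\qquad\sum_i\bar\rho_i(\theta_j)\eta_i'\le3k\quad\text{for }j=0,\dots,k.$$

Markov's and Chebyshev's inequalities give $\widetilde{\mathbb P}(G)\ge1-\frac14-k\cdot\frac1{9k}>\frac12$.

*Step 3: cancelling the drift.* Fix a node $\theta=\theta_j$ and write $\rho_i=\rho_i(\theta)$. We generate a random vector $\mathbf u$, along with signs $\eta_i,\eta_i'$, one coordinate at a time. The quantities $a_i,a_i',b_i,\rho_i$ are computed from the earlier signs as above.

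- If $|\rho_i|\le1/2$, draw $\eta_i$ from $Q(\cdot\mid\eta_{<i})$. Independently, draw $\eta_i'$ with probabilities $(1-\rho_i\eta_i')/2$. Set $u_i=\theta z_i+(1-\theta)z_i'$.
- If $|\rho_i|>1/2$, toss a fair coin. On heads, proceed as in the first case, but with $\eta_i'$ uniform. On tails, set $u_i=-\theta b_i$, set all later coordinates to zero, and stop.

The conditional mean of $u_i$ is $\theta b_i-(1-\theta)a_i'\rho_i=0$ in the first case, and $\frac12\theta b_i-\frac12\theta b_i=0$ in the second. Thus $\mathbf u$ is centered.

Until the process stops, its prefix is a convex combination of prefixes of $\mathbf z$ and $\mathbf z'$. By Lemma 3(1), this has $\|\cdot\|_\delta$-norm at most $2$. A stopping step adds at most $\theta|b_i|\le1$ to the norm, because $\|\mathbf v_i\|^2\le\delta$. Hence $\mathbb E|F(\mathbf u)|\le\mathcal M_3(F)$.

Now take a pair of sign sequences $(\eta,\eta')$. The probability that the process produces it without stopping equals $\widetilde{\mathbb P}(\eta,\eta')$ multiplied by

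$$\prod_{i:|\rho_i|\le1/2}(1-\rho_i\eta_i')\prod_{i:|\rho_i|>1/2}\frac12\ \ge\ \exp\Big(-\sum_i\bar\rho_i\eta_i'-3\sum_i\rho_i^2\Big).$$

Here we used $\log(1-x)\ge-x-x^2$ for $|x|\le1/2$, and $\log2\le3\rho_i^2$ for $|\rho_i|>1/2$. On $G$, the right side is at least $e^{-15k}$. Consequently,

$$\widetilde{\mathbb E}\big[|F(\theta_j\mathbf z+(1-\theta_j)\mathbf z')|\,\mathbf 1_G\big]\le e^{15k}\,\mathcal M_3(F)\qquad\text{for }j=0,\dots,k.$$

*Step 4: extrapolation.* Apply (5) to $p(\theta)=F(\theta\mathbf z+(1-\theta)\mathbf z')$. Since $|p(1)|\ge A$ almost surely under $\widetilde{\mathbb P}$,

$$A/2\le\widetilde{\mathbb E}\big[|p(1)|\mathbf 1_G\big]\le(26e\sqrt h)^k\,e^{15k}\,\mathcal M_3(F).$$

This proves (7).

The walk has finitely many outcomes, so (7) implies that $|F(\mathbf z)|$ exceeds $(C_0\sqrt h)^k\mathcal M_3(F)$ with probability less than $e^{-hk}$. Summing over integer values of $h$,

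$$\mathbb E[F(\mathbf z)^2]\le C_0^{2k}\mathcal M_3(F)^2\sum_{h=0}^\infty\big((h+1)e^{-h}\big)^k\le3\,C_0^{2k}\mathcal M_3(F)^2 .$$

The lemma follows with $C_1=2C_0$. ∎

**Proof of Lemma 5.** Let $\mathcal G$ be the set of $\mathbf u\in[-1,2]^m$ with $\|\Delta(\mathbf u)\|\le3\delta$ and at least $m/8$ coordinates equal to $-1$. This set is compact. We need the origin to lie in the convex hull of the vectors $(u_T)_{1\le|T|\le k}$ for $\mathbf u\in\mathcal G$. By the separation theorem, it suffices to show that every nonzero polynomial

$$F(\mathbf u)=\sum_{1\le|T|\le k}f_T\,u_T$$

is strictly positive somewhere on $\mathcal G$.

Let $\mathcal M=\mathcal M_{1/2}(F)$. This is finite. It is also positive, as one sees by taking independent coordinates $\pm\delta/2$. Choose a centered $\mathbf u$ with $\|\mathbf u\|_\delta\le1/2$ and $\mathbb E|F(\mathbf u)|\ge\mathcal M/2$. Since $\mathbb E[F(\mathbf u)]=0$, the positive part satisfies $\mathbb E[F(\mathbf u)_+]\ge\mathcal M/4$.

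Given $\mathbf u$, run a barrier walk $\mathbf z$ with caps $c_i=1+u_i\in[1/2,3/2]$. As $F$ is multi-affine, $\mathbb E[F(\mathbf u+\mathbf z)\mid\mathbf u]=F(\mathbf u)$. By Jensen's inequality,

$$\mathbb E[F(\mathbf u+\mathbf z)_+]\ge\mathcal M/4.\tag{8}$$

Let $\mathcal B$ be the event $\mathbf u+\mathbf z\notin\mathcal G$. We always have $\mathbf u+\mathbf z\in[-1,2]^m$ and $\|\Delta(\mathbf u+\mathbf z)\|\le\frac52\delta$. Moreover, $z_i=-c_i$ means that $u_i+z_i=-1$. By Lemma 3(3),

$$\Pr(\mathcal B\mid\mathbf u)\le p:=3\cdot4^de^{-m\delta^2/136}.$$

Write $F_{\mathbf u}=F(\mathbf u+\cdot)$. Cauchy-Schwarz and Lemma 4, both applied conditionally on $\mathbf u$, give

$$\mathbb E\big[|F(\mathbf u+\mathbf z)|\mathbf 1_{\mathcal B}\big]\le\sqrt p\;C_1^k\;\mathbb E[\mathcal M_3(F_{\mathbf u})].$$

For each of the finitely many values of $\mathbf u$, choose a centered $\mathbf u'$ that nearly attains $\mathcal M_3(F_{\mathbf u})$. The sum $\mathbf u+\mathbf u'$ is centered, because the conditional mean of $\prod_{i\in T}(u_i+u_i')$ given $\mathbf u$ is $u_T$. Its norm is at most $7/2$. Using (6),

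$$\mathbb E[\mathcal M_3(F_{\mathbf u})]\le\mathcal M_{7/2}(F)\le(14e)^k\mathcal M .$$

For a large enough absolute constant $\kappa$, the assumption $m\delta^2\ge\kappa(d+k)$ ensures $\sqrt p\,(14eC_1)^k<1/4$. The event $\mathcal B$ then contributes less than $\mathcal M/4$ to (8). Hence $F(\mathbf u+\mathbf z)>0$ for some outcome in $\mathcal G$. ∎

**Proof of Theorem 4.** Let $n_0=2\cdot200^2\kappa(d+k)/\epsilon^2$, and start from $\mathbf t=\mathbf 1$. While the current number $N'$ of nonzero weights exceeds $n_0$, perform the following round with

$$\delta^2=2\kappa(d+k)/N',\qquad\text{so that }\delta\le\epsilon/200.$$

Assume inductively that the spectral error so far is at most $\epsilon$. The vectors $\widetilde{\mathbf v}_i=\sqrt{t_i/2}\,\mathbf v_i$ then satisfy $\sum_i\widetilde{\mathbf v}_i\widetilde{\mathbf v}_i^\top\preceq\mathbf I$, so their squared norms sum to at most $d$. At least $N'/2$ of the indices with $t_i>0$ therefore have $\|\widetilde{\mathbf v}_i\|^2\le2d/N'\le\delta^2$. Apply Lemma 5 to these $m\ge N'/2$ vectors, and replace each of their weights $t_i$ by $t_i(1+u_i)$.

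For $|T|\le k$, a round leaves the conditional mean of $t_T$ unchanged. It reduces $N'$ to at most $\frac{15}{16}N'$, so the number of rounds is bounded, and $\mathbb E[t_T]=1$ at the end.

A round adds at most $6\delta$ to the spectral error. Successive values of $\delta$ grow by a factor of at least $\sqrt{16/15}$ and never exceed $\epsilon/200$. The accumulated error is thus always at most

$$\frac{6\epsilon/200}{1-\sqrt{15/16}}<\epsilon,$$

which closes the induction. Finally, any weight changed in a round satisfies $t_i\|\mathbf v_i\|^2\le3\cdot2\delta^2\le\epsilon^2$ afterwards. ∎

## C Proof of Theorem 1

After a linear change of variables, we may assume that $\boldsymbol\Sigma_\mu=\mathbf I$.

**A finite design.** Put $\omega=\epsilon/(4d)$ and $\widehat{\mathbf x}=\mathbf x/\|\mathbf x\|$. Partition $\mathbb R^d\setminus\{\mathbf 0\}$ into finitely many Borel cones $A_l$, on each of which $\widehat{\mathbf x}\widehat{\mathbf x}^\top$ varies by at most $\omega$ in operator norm. Ignore the cones of measure zero. Let $m_l=\int_{A_l}\|\mathbf x\|^2d\mu$, so that $\sum_lm_l=d$.

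Choose $M\ge8d/\epsilon^2$ large enough for Lemma 2, and let the $\xi_l$ be independent copies of the variable in that lemma. Independently for each cone, draw $M$ i.i.d. points from the law $\|\mathbf x\|^2\mathbf 1_{A_l}\,d\mu/m_l$. Give each such point $\mathbf x$ the weight $\xi_lm_l/(M\|\mathbf x\|^2)$. If $\mu(\{\mathbf 0\})>0$, treat $A_0=\{\mathbf 0\}$ as one more cell, with $M$ copies of $\mathbf 0$, each of weight $\xi_0\,\mu(\{\mathbf 0\})/M$.

To check (1), fix cells $A_{l_1},\dots,A_{l_j}$, and let $j_l$ be the number of times that cell $l$ occurs. There are $\prod_lM^{\underline{j_l}}$ tuples of distinct indices with these cells. Each contributes

$$\prod_l\frac{\mathbb E[\xi_l^{j_l}]}{M^{j_l}}\cdot\int_{A_{l_1}\times\dots\times A_{l_j}}f\,d\mu^j .$$

By Lemma 2 the prefactors cancel, and summing over the cells gives (1).

Cone $l$ contributes $\xi_lm_l$ times an average of matrices $\widehat{\mathbf x}\widehat{\mathbf x}^\top$ to the sample covariance. It contributes $m_l$ times another such average to the population covariance. The difference has norm at most $2\omega m_l$. Thus, in every outcome,

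$$\|\widehat{\boldsymbol\Sigma}-\mathbf I\|\le\epsilon/2,\qquad s_i\|\mathbf x_i\|^2\le2d/M\le\epsilon^2/4.$$

**Thinning.** Conditionally on this design, apply Theorem 4 to the vectors $\mathbf v_i=\sqrt{s_i/2}\,\mathbf x_i$ with accuracy $\epsilon/4$. Replace $s_i$ by $s_it_i$, and drop the points of weight zero.

The law of $\mathbf t$ can be chosen measurably. Indeed, the number $N$ of vectors is fixed, and by Carathéodory's theorem $2^N$ atoms suffice. The conditions of Theorem 4 are then semialgebraic in the vectors, the atoms and their probabilities. Every semialgebraic family of nonempty sets has a semialgebraic, hence Borel, selection (van den Dries, 1998, Chapter 6).

Since $t_T$ has conditional mean $1$ for $|T|\le k$, identity (1) is preserved. The size is $O((d+k)/\epsilon^2)$, and the spectral error is at most $\epsilon/2+2\cdot\epsilon/4=\epsilon$. Finally, $s_it_i\|\mathbf x_i\|^2\le\max\{\epsilon^2/4,\epsilon^2/8\}\le\epsilon^2$. ∎

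## D Proof of Theorem 2

Write $\widehat{\mathbf H}=\widehat{\boldsymbol\Sigma}+\lambda\mathbf I$ and $\mathbf H=\boldsymbol\Sigma_\mu+\lambda\mathbf I$. Adding a fixed matrix to a d.p. matrix gives a d.p. matrix (Dereziński et al., 2019, Lemma 4). By Lemma 1, for marks of dimension at most $d+1$ and any fixed $\mathbf Z$,

$$\mathbb E\det\Big(\mathbf Z+\sum_is_i\mathbf a_i\mathbf b_i^\top\Big)=\det\big(\mathbf Z+\mathbb E_\mu[\mathbf a\mathbf b^\top]\big).\tag{9}$$

In particular, $\mathbb E[\det\widehat{\mathbf H}]=\det\mathbf H$. The rescaled law is therefore a probability law. It is absolutely continuous with respect to the original one, so it satisfies (2).

**The mean.** We follow the computation of Dereziński et al. (2019, Appendix D). With $\widehat{\mathbf g}=\sum_is_iy_i\mathbf x_i$, we have

$$\det(\widehat{\mathbf H})\,\widehat w_j=\det(\widehat{\mathbf H}+\widehat{\mathbf g}\mathbf e_j^\top)-\det\widehat{\mathbf H}.$$

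Apply (9) with $\mathbf a=\mathbf x$ and $\mathbf b=\mathbf x+y\mathbf e_j$. The expectation of the right side is $\det(\mathbf H)\,w_j^*$, so $\bar{\mathbb E}[\widehat{\mathbf w}]=\mathbf w^*$.

**The training loss.** Apply (9) with $\mathbf a=\mathbf b=(\mathbf x,y)$ and $\mathbf Z=\mathrm{diag}(\lambda\mathbf I,0)$. Taking Schur complements on both sides gives $\mathbb E[\det(\widehat{\mathbf H})\widehat L(\widehat{\mathbf w})]=\det(\mathbf H)L(\mathbf w^*)$. This is the second claim.

**The population loss.** Let $r_i=y_i-\mathbf x_i^\top\mathbf w^*$ and $\widehat{\mathbf H}_{-i}=\widehat{\mathbf H}-s_i\mathbf x_i\mathbf x_i^\top$. By (2), we have $s_i\mathbf x_i^\top\widehat{\mathbf H}^{-1}\mathbf x_i\le\ell:=\epsilon^2/(1-\epsilon)$. Hence $\det\widehat{\mathbf H}\le\det(\widehat{\mathbf H}_{-i})/(1-\ell)$.

The Cauchy-Binet expansion of $\det\widehat{\mathbf H}_{-i}$ involves at most $d$ distinct indices, all different from $i$. Applying (1) up to order $d+1$, term by term, gives

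$$\mathbb E\sum_is_ir_i^2\det\widehat{\mathbf H}_{-i}=\mathbb E_{\mu,y}[(y-\mathbf x^\top\mathbf w^*)^2]\,\det\mathbf H .$$

It follows that $\bar{\mathbb E}[\widehat L(\mathbf w^*)]\le L(\mathbf w^*)/(1-\ell)$. Also, by (2),

$$\widehat L(\mathbf w^*)-\widehat L(\widehat{\mathbf w})=(\widehat{\mathbf w}-\mathbf w^*)^\top\widehat{\mathbf H}(\widehat{\mathbf w}-\mathbf w^*)\ge(1-\epsilon)\big(L(\widehat{\mathbf w})-L(\mathbf w^*)\big).$$

Taking expectations and using the second claim, for $\epsilon\le1/4$ we get

$$\bar{\mathbb E}[L(\widehat{\mathbf w})]-L(\mathbf w^*)\le\frac{\epsilon^2}{(1-\epsilon)(1-\epsilon-\epsilon^2)}\,L(\mathbf w^*)\le2\epsilon^2L(\mathbf w^*).\qquad∎$$

## E Proofs of Theorem 3 and Proposition 1

**Proof of Theorem 3.** Assume that $\boldsymbol\Sigma_\mu=\mathbf I$. By (1) with $j=1$ and $j=2$,

$$\mathbb E\sum_is_i\|\mathbf x_i\|^2=d,\qquad\mathbb E\sum_{i\ne i'}s_is_{i'}(\mathbf x_i^\top\mathbf x_{i'})^2=d.$$

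Expanding the Frobenius norm and applying Cauchy-Schwarz, we obtain

$$\epsilon^2d\ \ge\ \mathbb E\|\widehat{\boldsymbol\Sigma}-\mathbf I\|_F^2=\mathbb E\sum_is_i^2\|\mathbf x_i\|^4\ \ge\ \frac{d^2}{\mathbb E[K]}.$$

This is the first bound.

For the second, put $p_i=s_i\|\mathbf x_i\|^2/d$, so that $\sum_ip_i\le1+\epsilon$. Pad this list with zeros to length $n$, and let $e_k$ be the $k$th elementary symmetric polynomial. Identity (1) gives $\mathbb E[k!\,e_k(\mathbf p)]=1$, which forces $n\ge k$. By Maclaurin's inequality,

$$1\le\frac{n^{\underline k}}{n^k}(1+\epsilon)^k\le\exp\Big(k\epsilon-\frac{k(k-1)}{2n}\Big).$$

Hence $n\ge(k-1)/(2\epsilon)$. ∎

**Proof of Proposition 1.** Let $\mu$ be uniform on the points $\mathbf x_j=\mathbf e_j+\mathbf e_{j+1}$ for $j<d$, together with $\mathbf x_d=\mathbf e_d$. Let $y(\mathbf x_1)=1$, and let all other responses be zero. The matrix $\mathbf X$ with these rows is invertible, and $\mathbf X\mathbf X^\top$ is tridiagonal with ones next to the diagonal.

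A design with fewer than $d$ points omits some $\mathbf x_j$. The points with index below $j$ are orthogonal to those with index above $j$, so the fit separates into two problems. The second group has zero responses and contributes nothing. The estimator therefore always lies in $\mathrm{span}(\mathbf x_1,\dots,\mathbf x_{d-1})$.

On the other hand, $\mathbf w^*=\mathbf X^\top(\mathbf X\mathbf X^\top+d\lambda\mathbf I)^{-1}\mathbf e_1$. By the cofactor formula, its coefficient on $\mathbf x_d$ is $\pm1/\det(\mathbf X\mathbf X^\top+d\lambda\mathbf I)$, which is nonzero. Thus $\mathbf w^*$ lies outside that span. ∎
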